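# An Approach using Exponential Tilting for Two-Sided Backlog and Delay Bounds in Homogeneous Tandem Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic network calculus gives upper bounds on end-to-end backlog and delay, but it seldom says how much room for improvement they leave. We study this question for $H$ identical discrete-time queues in series, with mutually independent arrival and service processes that have i.i.d. increments. We prove explicit upper bounds that involve only the effective bandwidth and the effective capacity and use no union bound. For work-conserving nodes whose service per slot lies in an interval of length $K$, we prove lower bounds as well. As $H\to\infty$, at exponentially small violation probabilities, the backlog bound cannot be lowered by more than $K$ per node, nor the delay bound by more than $K$ divided by the arrival rate, at any stable load. If the arrival law is an exponential tilt of such a service law, then for every $H$ the steady-state backlog lies stochastically between an Erlang variable and the same variable minus $HK$. We also show that the error function proposed by Angrishi and Killat can fail even for identical nodes.

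## I. Introduction

The backlog of a single queue with independent increments is well understood. If $\theta^*$ is its decay rate and the backlog grows by at most $K$ in a slot, then Kingman's inequalities [2] place its steady-state tail between $e^{-\theta^*(x+K)}$ and $e^{-\theta^*x}$. The upper bound is therefore accurate to within one slot's worth of data at every load.

For queues in series, much less is known. The calculus of moment generating functions [3] pays a union-bound factor at each node, and this factor diverges in heavy traffic. Angrishi and Killat [1] proposed to avoid these factors by means of demisubmartingale inequalities. For $H>1$ and $\theta^*x\ge H-1$, they stated that the backlog exceeds $x$ with probability at most

$$
\tilde\varepsilon(x)=e^{-(\theta^*x-H+1)}\sum_{h=0}^{H}\frac{(\theta^*x-H+1)^h}{h!}.\tag{1}
$$

Bouillard [4] showed that their argument is not sound. Her own method applies a martingale at one node and keeps the union bound at the others. In the related model indexed by customers, Ciucu and Mehri [5] obtain polynomial-exponential upper bounds from a multidimensional integral inequality, with closed forms for two exponential servers.

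Exact results for long tandems are available for special service laws, such as the Bernoulli and Bernoulli-geometric laws [6]–[8], and for Brownian service [9], [10]. For general laws, exponential tilts of the service law appear in [11] in the study of invariant large-deviation rate functions.

In this paper, we prove two-sided bounds of Kingman's type for homogeneous tandems in the model of [1]. The upper bounds hold for every service law, and the lower bounds for every bounded one. Their distance per node does not depend on the load. For general arrivals, they are compared on the exponential scale in $H$. For tilted arrivals, they are compared exactly, for every $H$.

The main difference from the exact results is that we do not need a product-form stationary law. We replace it by an inequality, obtained by exchanging an arrival increment with a service increment. Two devices are borrowed. The induction on distribution functions follows [2], [5]. The use of two tilting parameters follows the proof of Rains' identity for exponential weights in [12], and the Brownian analogue of the resulting formula appears in [9].

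Section II fixes the model. Section III states and proves the bounds and compares them with earlier ones. Section IV concludes.

## II. Notation and Assumptions

Time is discrete and the network is initially empty. In slot $t\ge1$, an amount $a(t)\ge0$ arrives and node $h\in\{1,\dots,H\}$ offers service $s_h(t)\ge0$. All these variables are independent, their laws do not depend on $t$, and no $s_h$ is constant. We write $A(k,t)$ and $S_h(k,t)$ for their sums over $(k,t]$. We omit the first argument when it is $0$, and set $A(t)=0$ for $t\le0$.

The min-plus convolution is $F\otimes F'(k,t)=\min_{k\le j\le t}\{F(k,j)+F'(j,t)\}$. The nodes are work-conserving, so their departures satisfy $D_h(t)=D_{h-1}\otimes S_h(t)$ with $D_0=A$. The departures from the network are

$$
D(t)=A\otimes S_{net}(t),\qquad S_{net}=S_1\otimes\cdots\otimes S_H .
$$

Our upper bounds remain valid under the weaker assumption $D_h\ge D_{h-1}\otimes S_h$ made in [1].

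The end-to-end backlog is $B(t)=A(t)-D(t)$, and the delay is $W(t)=\min\{d\in\mathbb N_0:A(t-d)\le D(t)\}$. For $x\ge0$ and $d\in\mathbb N_0$,

$$
\{A(t-d)-D(t)>x\}=\Big\{\max_{0\le k\le t-d}\,[A(k,t-d)-S_{net}(k,t)]>x\Big\}.\tag{2}
$$

This event is $\{B(t)>x\}$ when $d=0$, and $\{W(t)>d\}$ when $x=0$. By stationarity, its probability increases with $t$ to a limit $p_H(x,d)$. The steady-state tails are $P\{B>x\}=p_H(x,0)$ and $P\{W>d\}=p_H(0,d)$.

The network is *homogeneous* if every $s_h$ has the law of one variable $s$. In that case, reversing both time and the order of the nodes gives

$$
p_H(x,d)=P\{A(m)-S_{net}(m+d)>x\text{ for some }m\ge0\}.\tag{3}
$$

The effective bandwidth, which may be infinite, and the effective capacity are

$$
\alpha(\theta)=\tfrac1\theta\log E[e^{\theta a}],\qquad \beta(\theta)=-\tfrac1\theta\log E[e^{-\theta s}].
$$

As in [1], $\theta^*=\sup\{\theta:\alpha(\theta)\le\beta(\theta)\}$. The function $f(u)=u\beta(u)$, with $f(0)=0$, is continuous, strictly increasing and strictly concave on $[0,\infty)$. We denote by $s^{(u)}$ a variable with the tilted law $e^{f(u)-ux}P\{s\in dx\}$.

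The bounds improve for lattice service. Fix $\delta\ge0$. The choice $\delta=0$ is always allowed, and $\delta>0$ is allowed if all service increments lie in one translate of $\delta\mathbb Z$. A *gap of rate* $r>0$ is an exponential variable of rate $r$ if $\delta=0$. If $\delta>0$, it is a variable on $\delta\mathbb N_0$ whose mass at $x$ is proportional to $e^{-rx}$. For bounded service with essential infimum $s_{\min}$ and essential supremum $s_{\max}$, put

$$
K=s_{\max}-s_{\min}-\delta .
$$

For two-valued service we may take $K=0$.

With each pair $0<u<v$ we associate three numbers:

$$
\theta=v-u,\qquad \omega=v\beta(v)-u\beta(u),\qquad
\gamma=\begin{cases}v/u,&\delta=0,\\[2pt] \dfrac{1-e^{-v\delta}}{1-e^{-u\delta}},&\delta>0.\end{cases}\tag{4}
$$

Then $1<\gamma\le v/u$, and $\gamma=E[e^{\theta g}]$ for a gap $g$ of rate $v$. The pair is *admissible* if $\theta\alpha(\theta)\le\omega$.

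## III. Upper and Lower Bounds on Backlog and Delay

The first theorem concerns arrival and service laws from one natural exponential family. Here the nodes need not be identical.

**Theorem III.1.** *Suppose that, for some $\theta_1,\dots,\theta_H>0$,*

$$
P\{s_h\in dx\}=\frac{e^{\theta_hx}}{E[e^{\theta_ha}]}\,P\{a\in dx\},\qquad h=1,\dots,H.\tag{5}
$$

*Let $G_0=0$ and $G_h=g_1+\dots+g_h$, where the $g_h$ are independent gaps of rates $\theta_h$.*

1. *Upper bound: for all $t,x\ge0$,* $\;P\{B(t)>x\}\le P\{G_H>x\}$.
2. *Lower bound: if the service is bounded, then for all $x\ge0$,* $\;P\{B>x\}\ge P\{G_H>x+HK\}$.

In a homogeneous network, (5) forces $\theta_h=\theta^*$. The function (1) is the tail of $(H-1)/\theta^*$ plus a sum of $H+1$ independent exponentials of rate $\theta^*$. Under (5), therefore, the shift and one of the exponentials can be removed, which halves the mean. At most $HK$ more can be gained.

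The next two theorems allow any arrival law.

**Theorem III.2.** *In a homogeneous network, every admissible pair gives the following bounds, for all $H\ge1$ and $t\ge0$.*

1. *Backlog bound: for $x\ge0$,* $\;P\{B(t)>x\}\le\gamma^{H-1}e^{-\theta x}$.
2. *Delay bound: for $d\in\mathbb N_0$,* $\;P\{W(t)>d\}\le\gamma^{H-1}e^{-\omega d}$.

For $H=1$, optimizing over the pair recovers Kingman's upper bound. Applied to arrivals of constant rate $\omega/\theta$, the theorem shows that

$$
\mathcal S_{net}(t)=\frac{v\beta(v)-u\beta(u)}{v-u}\,t
$$

is a statistical service envelope for the whole network, with error function $\gamma^{H-1}e^{-\theta\sigma}$.

To express the optimized bounds on long paths, define

$$
J_B(c)=\Big[\sup\,(\theta c-\log\gamma)\Big]^+,\qquad J_W(c)=\Big[\sup\,(\omega c-\log\gamma)\Big]^+,
$$

where the suprema run over the admissible pairs.

**Theorem III.3.** *Consider a homogeneous network with bounded service, $E[a]<E[s]$ and $P\{a>s\}>0$.*

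1. *For each pair that is not admissible, there is a constant $C$ such that, for all $H\ge1$, both*

$$
M_B=\sup_{x\ge0}e^{\theta x}P\{B>x\}\quad\text{and}\quad M_W=\sup_{d\in\mathbb N_0}e^{\omega d}P\{W>d\}
$$

   *are at least $(\gamma e^{-\theta K})^H/(CH^2)$.*

2. *For each $c>0$, the limits*

$$
I_B(c)=-\lim_{H\to\infty}\tfrac1H\log P\{B>cH\},\qquad I_W(c)=-\lim_{H\to\infty}\tfrac1H\log P\{W>\lceil cH\rceil\}
$$

   *exist and satisfy*

$$
J_B(c)\le I_B(c)\le J_B(c+K),\qquad J_W(c)\le I_W(c)\le J_W\big(c+K/E[a]\big).\tag{6}
$$

Thus any exponential rate in $H$ that is truly achieved at backlog level $cH$ is certified by Theorem III.2 at level $(c+K)H$. For two-valued service, the bounds in (6) coincide.

All three theorems rest on the following lemma.

**Lemma III.1.** *Let $a,s_1,\dots,s_H,g_1,\dots,g_H$ be independent, with the laws of Theorem III.1. If $0=y_0\le y_1\le\dots\le y_H$, then*

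$$
P\{G_h+a-s_h\le y_h,\ 1\le h\le H\}\ \ge\ P\{G_h\le y_h,\ 1\le h\le H\}.\tag{7}
$$

*Equality holds if the service is bounded and $y_h-y_{h-1}\ge K$ for every $h$.*

***Proof:*** For $0\le k\le H$, let

$$
\mathcal E_k=\{G_h\le y_h\text{ for }h\le k,\quad G_h+a-s_h\le y_h\text{ for }h>k\}.
$$

The two sides of (7) are $P(\mathcal E_0)$ and $P(\mathcal E_H)$. It suffices to compare $\mathcal E_{k-1}$ with $\mathcal E_k$. These events impose the same constraints for $h\ne k$. Let $\mathcal C$ be the event that those common constraints hold.

Let $\nu$ be the law of $a$. Let $\ell$ be Lebesgue measure if $\delta=0$, and counting measure on $\delta\mathbb Z$ otherwise. With respect to the product measure $\nu\times\nu\times\ell$, the triple $(a,s_k,g_k)$ has density proportional to $e^{\theta_k(s_k-g_k)}\mathbf 1\{g_k\ge0\}$. Consider the exchange

$$
(a,s_k,g_k)\longmapsto(s_k,\,a,\,g_k+a-s_k),
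$$

with all other variables fixed. It is an involution that preserves $\nu\times\nu\times\ell$ and leaves $s_k-g_k$ unchanged. It also maps

$$
\Omega=\{g_k\ge0,\ g_k+a-s_k\ge0\}
$$

onto itself. It therefore preserves probability on $\Omega$.

The exchange leaves $G_h$ unchanged for $h<k$. Since it preserves $a+g_k$, it also leaves $G_h+a-s_h$ unchanged for $h>k$. Finally, it interchanges $G_k$ and $G_k+a-s_k$. Hence

$$
P(\mathcal E_{k-1}\cap\Omega)=P(\mathcal E_k\cap\Omega).
$$

On $\mathcal C\setminus\Omega$ we have, almost surely,

$$
G_k+a-s_k<G_{k-1}\le y_{k-1}\le y_k .
$$

Thus $\mathcal E_{k-1}\setminus\Omega=\mathcal C\setminus\Omega\supseteq\mathcal E_k\setminus\Omega$, which proves (7).

If the service is bounded, then $g_k<s_k-a$ implies $g_k\le K$, because $a$ and $s_k$ have the same support. When $y_k-y_{k-1}\ge K$, it follows that $G_k\le y_k$ on $\mathcal C\setminus\Omega$. The inclusion above is then an equality. $\blacksquare$

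***Proof of Theorem III.1:*** Let $Q_h(t)=A(t)-D_h(t)$ be the backlog in the first $h$ nodes. From $D_h(t)=\min\{D_{h-1}(t),D_h(t-1)+s_h(t)\}$ we obtain

$$
Q_h(t)=\max_{1\le m\le h}\,[Q_m(t-1)+a(t)-s_m(t)]^+.\tag{8}
$$

Call a vector $y$ *ordered* if $0\le y_1\le\dots\le y_H$. For ordered $y$, with vector inequalities read coordinatewise, (8) gives

$$
\{Q(t)\le y\}=\{Q_h(t-1)+a(t)-s_h(t)\le y_h\text{ for all }h\}.\tag{9}
$$

An inequality between the distribution functions of two ordered random vectors holds everywhere once it holds at ordered points. Indeed, $y_h$ may be replaced by $\min_{m\ge h}y_m$, and both functions vanish if some coordinate is negative.

We claim that $P\{Q(t)\le y\}\ge P\{G\le y\}$ for all $y$. This is clear for $t=0$. For the induction step, take $y$ ordered. Use (9), condition on the increments of slot $t$, and apply the induction hypothesis followed by (7):

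$$
P\{Q(t)\le y\}\ge P\{G_h+a-s_h\le y_h\text{ for all }h\}\ge P\{G\le y\}.
$$

The choice $y=(x,\dots,x)$ proves the upper bound.

For the lower bound, put $\hat G_h=\max_{0\le m\le h}(G_m-mK)$. Let $Q'$ solve (8) from the initial state $Q'(0)=\hat G$, taken independent of all increments. We claim that $P\{Q'(t)\le y\}\le P\{\hat G\le y\}$ for all $y$. For ordered $y$, the induction step is

$$
\begin{aligned}
P\{Q'(t)\le y\}&\le P\{\hat G_h+a-s_h\le y_h\text{ for all }h\}\\
&\le P\{G_h+a-s_h\le y_h+hK\text{ for all }h\}\\
&=P\{G_h\le y_h+hK\text{ for all }h\}=P\{\hat G\le y\}.
\end{aligned}
$$

The third line uses the equality case of the lemma. Consequently, $P\{Q'_H(t)>x\}\ge P\{G_H>x+HK\}$ for every $t$.

It remains to remove the initial state. Iterating (8) yields

$$
Q'_H(t)\le\max\{B(t),\ \hat G_H+A(t)-S_{net}(t)\}.
$$

For fixed $H$, the strong law gives $S_{net}(t)/t\to\min_hE[s_h]$, and this limit exceeds $E[a]$ by (5). The second term in the maximum therefore tends to $-\infty$ almost surely. Letting $t\to\infty$ completes the proof. $\blacksquare$

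***Proof of Theorem III.2:*** We construct one supermartingale for the entire network. Fix $t$, and for $0\le n\le t$ put

$$
z_h(n)=-\,S_h\otimes\cdots\otimes S_H(t-n,t).
$$

Then $z(0)=0$ and $z_1(n)\ge\dots\ge z_H(n)$. Moreover,

$$
z_h(n+1)=\max_{m\ge h}\,[z_m(n)-s_m(t-n)].\tag{10}
$$

Let $G_h$ be the partial sums of auxiliary independent gaps of rate $v$. For a deterministic vector $z$, define

$$
U(z)=E\exp\Big(\theta\max_{1\le h\le H}(z_h+G_{h-1})\Big).
$$

Clearly $U(0)=\gamma^{H-1}$ and $U(z)\ge e^{\theta z_1}$. We show that

$$
E[\,U(z(n+1))\mid z(n)=z\,]\le e^{-\omega}U(z).\tag{11}
$$

Since $G_h$ is nondecreasing in $h$, (10) shows that the left side of (11) equals

$$
E\exp\Big(\theta\max_{1\le m\le H}(z_m+G_{m-1}-s_m)\Big).
$$

The integrand is nonincreasing in $s_1$, and $s^{(u)}$ is stochastically smaller than $s$. We therefore obtain an upper bound by giving $s_1$ the law of $s^{(u)}$. Now take out the factor $e^{-\theta s_1}$ and use

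$$
e^{-\theta x}P\{s^{(u)}\in dx\}=e^{-\omega}P\{s^{(v)}\in dx\}.
$$

The upper bound becomes $e^{-\omega}E[e^{\theta V}]$, where

$$
V=\max\Big\{z_1,\ \max_{2\le m\le H}(z_m+G_{m-1}+b-s_m)\Big\}
$$

and $b$ is an independent copy of $s^{(v)}$.

The variables $b,s_2,\dots,s_H$ satisfy (5), with $b$ in the role of $a$ and all rates equal to $v$. For $r\ge z_1$, apply Lemma III.1 to these $H-1$ nodes with $y_h=r-z_{h+1}$. It gives

$$
P\{V\le r\}\ge P\Big\{\max_{1\le h\le H}(z_h+G_{h-1})\le r\Big\}.
$$

For $r<z_1$, both sides vanish. Hence $E[e^{\theta V}]\le U(z)$, and (11) follows.

Let $d\le t$, since otherwise the event (2) is empty. By (11), independence and admissibility,

$$
X_n=e^{\theta A(t-n,\,t-d)}\,U(z(n)),\qquad d\le n\le t,
$$

is a nonnegative supermartingale with respect to the increments in $(t-n,t]$. Also, $E[X_d]\le\gamma^{H-1}e^{-\omega d}$ by (11). On the event (2), some $X_n$ exceeds $e^{\theta x}$. Doob's maximal inequality gives

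$$
P\{A(t-d)-D(t)>x\}\le\gamma^{H-1}e^{-\theta x-\omega d}.
$$

Setting $d=0$ or $x=0$ proves the two bounds. $\blacksquare$

***Proof of Theorem III.3, part 1:*** Put $m_n=e^{\omega n}E[e^{-\theta S_{net}(n)}]$, which depends only on the service.

To estimate it, first feed the network with auxiliary arrivals distributed as $s^{(v)}$, and let $B^\circ$ be the resulting steady-state backlog. These arrivals satisfy (5) with $\theta_h=v$, and $E[e^{\theta s^{(v)}}]=e^\omega$. The lower bound of Theorem III.1 and (3) give

$$
(\gamma e^{-\theta K})^H=E[e^{\theta(G_H-HK)}]\le E[e^{\theta B^\circ}]\le\sum_{n\ge0}m_n .
$$

Strict concavity of $f$ implies $r:=e^{\omega-f(\theta)}<1$. Since $S_{net}(n)$ is a minimum of $\binom{n+H-1}{H-1}$ sums of $n$ independent increments, we have $m_n\le\binom{n+H-1}{H-1}r^n$. Choose an integer $C_1\ge1$ with $r^{C_1/2}\le1-\sqrt r$, and let $N=C_1H$. Then

$$
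\sum_{n>N}m_n\le r^{N/2}(1-\sqrt r)^{-H}\le1=m_0 .
$$

Hence there is an $n\le N$ with

$$
m_n\ge\frac{(\gamma e^{-\theta K})^H}{N+2}.\tag{12}
$$

Now return to the given arrivals. As the pair is not admissible, $E[e^{\theta a}]>e^\omega>1$. By continuity and monotone convergence, some finite $\bar a$ satisfies $E[e^{\theta\min(a,\bar a)}]=e^\omega$. Let $\bar A\le A$ be the process with these truncated increments, and put $Y=\bar A(n)-S_{net}(n)$. Then $m_n=E[e^{\theta Y}]$ and $Y\le\bar aN$.

By (3), $P\{Y>x\}\le P\{B>x\}$. Therefore

$$
m_n\le1+\int_0^{\bar aN}\theta e^{\theta x}P\{Y>x\}\,dx\le1+\theta\bar aN\,M_B.\tag{13}
$$

For the delay, split $\{Y>0\}$ according to the first index $j\in\{1,\dots,n\}$ at which $\bar A(j)>S_{net}(n)$. The $j$th event is independent of $\bar A(j,n)$, and by (3) its probability is at most $P\{W>n-j\}$. On this event, $Y\le\bar a+\bar A(j,n)$. Thus

$$
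m_n\le1+e^{\theta\bar a}\sum_{j=1}^ne^{\omega(n-j)}P\{W>n-j\}\le1+e^{\theta\bar a}N\,M_W.\tag{14}
$$

Both $M_B$ and $M_W$ are at least $p_H(0,0)\ge P\{a>s\}>0$, so the additive $1$ can be absorbed into the constant. Combining (12)–(14) proves part 1. $\blacksquare$

***Proof of Theorem III.3, part 2:*** We first show that

$$
p_{H+H'}(x+x',d+d')\ge p_H(x,d)\,p_{H'}(x',d').\tag{15}
$$

Condition on $m$ being the first index at which the inequality in (3) holds for the first $H$ nodes. This does not affect the arrivals after slot $m$, or the service of the other $H'$ nodes after slot $m+d$. With probability $p_{H'}(x',d')$, those increments realize (3) with parameters $(x',d')$. Adding the two inequalities proves (15).

To treat backlog and delay together, let $q_H(y)$ denote $p_H(y,0)$ or $p_H(0,\lceil y\rceil)$, respectively. Write $I$ and $J$ for the corresponding functions. The *exponent* of a pair means $\theta$ for the backlog and $\omega$ for the delay.

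Choose $\epsilon>0$ with $\pi=P\{a-s>\epsilon\}>0$. Considering a run of such slots at the first node gives

$$
p_H(x,d)\ge\pi^{\,1+(x+ds_{\max})/\epsilon}.
$$

By (15) and Fekete's lemma, the limit $I(c)$ exists for $c\ge0$ and equals $\inf_H\{-H^{-1}\log q_H(cH)\}$. The last display shows that $I$ is finite and $I(0)=0$. It is nondecreasing, and midpoint convex by (15), so it is convex. Theorem III.2 gives $I\ge J$.

Fix $c>0$, and let $\zeta\ge0$ be a subgradient of $I$ at $c$. Put $\Lambda=\zeta c-I(c)$, which is nonnegative because $I(0)=0$. If $\zeta=0$, then $I(c)=0$ and there is nothing to prove. Assume that $\zeta>0$. For all $H$ and all $y\ge0$,

$$
q_H(y)\le e^{-HI(y/H)}\le e^{H\Lambda-\zeta y}.
$$

Comparing this with part 1 and letting $H\to\infty$ gives

$$
\log\gamma-\theta K\le\Lambda\quad\text{for every inadmissible pair with exponent at most }\zeta.\tag{16}
$$

In the delay case we must have $\zeta<f(\infty)$. Otherwise, choose $v$ with $E[e^{va/2}]>e^{f(\infty)}$. Every pair $(u,v)$ with $u<v/2$ is then inadmissible and has $\omega\le\zeta$. Letting $u\to0$ contradicts (16).

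Thus in both cases the pairs with exponent exactly $\zeta$ form a continuous curve, parametrized by $u$ in an interval $(0,\bar u)$. It is given by $v=u+\zeta$ for the backlog, and by $v=f^{-1}(f(u)+\zeta)$ for the delay. As $u\to0$ along this curve, $\gamma\to\infty$ while $\theta$ stays bounded. By (16), the curve contains admissible pairs. By Jensen's inequality, every admissible pair satisfies

$$
\theta E[a]\le\omega.\tag{17}
$$

Suppose first that the curve also contains inadmissible pairs. Since it is connected, one of its points is a limit of pairs of both kinds. By continuity, this point satisfies the inequalities in (16) and (17), as well as $J(c')\ge\zeta c'-\log\gamma$ for all $c'$. Therefore

$$
I(c)=\zeta c-\Lambda\le\zeta c+\theta K-\log\gamma\le J(c+\theta K/\zeta).
$$

For the backlog, $\theta/\zeta=1$. For the delay, $\theta/\zeta\le1/E[a]$ by (17). Since $J$ is nondecreasing, (6) follows.

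Suppose instead that the whole curve is admissible. Then $\theta$ is bounded along it, by (17) in the delay case. This forces $\bar u=\infty$, because $v\to\infty$ as $u\to\bar u$. Hence $\gamma\le v/u\to1$ as $u\to\infty$, and $J(c)\ge\zeta c\ge I(c)$. Again (6) follows. $\blacksquare$

Theorem III.1 shows that (1) is too pessimistic for tilted arrivals. For constant-rate arrivals it can be too optimistic, so the statement in [1] fails even for identical nodes. The following example concerns the centre of the distribution, not its far tail.

**Proposition III.1.** *For every $\epsilon>0$ there is a homogeneous network with constant-rate arrivals and two-valued service, together with $t$ and $x\ge(H-1)/\theta^*$, such that*

$$
\tilde\varepsilon(x)\le\tfrac12+\epsilon\qquad\text{and}\qquad P\{B(t)>x\}\ge1-\epsilon .
$$

***Proof:*** Let $s$ be uniform on $\{0,2\}$. For a small number $\theta^*>0$, let

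$$
a=\beta(\theta^*)=1-\frac{\log\cosh\theta^*}{\theta^*},
$$

so that $\theta^*$ is indeed the decay rate. Take $t=\lfloor4H/\theta^{*2}\rfloor$. For fixed $H$ and $\theta^*\to0$, Donsker's theorem and the continuous mapping theorem give, as in [13],

$$
\theta^*[A(t)-S_{net}(t)]\ \Rightarrow\ 2\sqrt H\,L_H-2H .
$$

Here

$$
L_H=\max_{0=t_0\le\dots\le t_H=1}\sum_{h=1}^H[w_h(t_h)-w_h(t_{h-1})]
$$

for independent standard Brownian motions $w_h$. By Baryshnikov [14] and Tracy and Widom [15], $H^{1/6}(L_H-2\sqrt H)$ converges in distribution as $H\to\infty$. The limit above is therefore $2H+O_P(H^{1/3})$.

Set $\theta^*x=2H-H^{2/5}$. Since $B(t)\ge A(t)-S_{net}(t)$, taking $H$ large and then $\theta^*$ small gives $P\{B(t)>x\}\ge1-\epsilon$. On the other hand, $\tilde\varepsilon(x)$ is the probability that a sum of $H+1$ independent unit exponentials exceeds $H+1-H^{2/5}$. This tends to $1/2$ by the central limit theorem. $\blacksquare$

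We next compare Theorem III.2 with the union-bound method. Fix a bounded service law, suppose that $a$ has a finite exponential moment, and let $\Delta=E[s]-E[a]>0$. The union bound costs a factor

$$
\frac1{1-e^{-\theta(\beta(\theta)-\alpha(\theta))}}\ \ge\ \frac1{\theta^*\Delta}
$$

at each node where it is used. With $H-1$ such factors, the backlog bound is trivial for

$$
x\le\frac{H-1}{\theta^*}\log\frac1{\theta^*\Delta}.
$$

As $\Delta\to0$ we have $\theta^*=O(\Delta)$, so this threshold is at least of order $H\Delta^{-1}\log(1/\Delta)$ for $H\ge2$.

In contrast, let $R=s_{\max}-s_{\min}$. Then $-f''(u)=\operatorname{Var}(s^{(u)})\le R^2/4$, so $f'(u)>E[a]$ for $u<4\Delta/R^2$. Each such $u$ belongs to an admissible pair, and $\log\gamma\le\theta/u$. Theorem III.2 is therefore exponentially small in $H$ at $x=cH$ for every $c>R^2/(4\Delta)$. The logarithm has disappeared, and the remaining slack $K$ in (6) stays fixed as the load approaches one.

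Finally, consider the example of [1], with Poisson increments of means $\lambda$ and $\mu$ and utilization $\rho=\lambda/\mu<1$. The service is unbounded, so only our upper bounds apply. Take $\delta=1$ and $v=-\log\rho$. Every $u\in(0,v)$ gives an admissible pair, with

$$
\gamma=\frac{1-\rho}{1-e^{-u}},\qquad\omega=\mu(1-\rho)\Big(1-\frac1\gamma\Big).
$$

For $y=\mu(1-\rho)d>H-1\ge1$, the choice $\gamma=y/(H-1)$ yields

$$
P\{W(t)>d\}\le\Big(\frac{ey}{H-1}\Big)^{H-1}e^{-y}.\tag{18}
$$

The benchmark in [1] is the continuous-time M/M/1 tandem, whose delay tail is $e^{-y}\sum_{h<H}y^h/h!$. By Stirling's inequality, (18) exceeds this by a factor of at most $e\sqrt{H-1}$. The table uses the parameters of [1], namely $\rho=0.7$ and $\mu d=112.5$.

| $H$ | M/M/1 tandem | Bound (18) | Delay formula of [1] |
|---|---|---|---|
| 2 | $7.6\cdot10^{-14}$ | $2.0\cdot10^{-13}$ | $3.4\cdot10^{-12}$ |
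| 5 | $1.3\cdot10^{-10}$ | $6.1\cdot10^{-10}$ | $2.8\cdot10^{-8}$ |
| 10 | $4.6\cdot10^{-7}$ | $2.6\cdot10^{-6}$ | $6.8\cdot10^{-4}$ |
| 15 | $1.0\cdot10^{-4}$ | $5.9\cdot10^{-4}$ | $1.7\cdot10^{-1}$ |

## IV. Conclusions

Exchanging an arrival increment with a service increment gives end-to-end bounds for homogeneous tandems with independent increments, without any union bound. The equality case of the same exchange limits further improvement. For bounded service and long paths, on the exponential scale, at most one slot's range of service per node remains to be gained in the backlog bound, at any stable load. Lower bounds for unbounded service, and heterogeneous nodes outside the family (5), are not covered by these results.
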